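# Sharp Width, Depth and Output Requirements of Score-based Neural Network Generative Models for Sub-Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large the ReLU network in a score-based generative model (SGM) must be. Fix a dimension $d\ge3$, let the accuracy $\epsilon$ and the early stopping time $t_0$ be polynomially related, and put $\ell=\log(1/\epsilon)$. Consider networks of width $W$ and depth $L$, with arbitrary real weights and outputs bounded by $B$. We prove that the threshold for generating every early-stopped sub-Gaussian distribution within total variation $\epsilon$ is
$$W^2L\,(L\ell+\log B)\asymp t_0^{-d/2}\ell^{\,d+1}.$$
The lower bound holds for every architecture. The matching construction covers all but extremely deep ones, once $W$ and $L$ exceed a constant and $B$ reaches the natural size of the score. For approximating the score itself, the threshold is $WL\asymp t_0^{-d/4}\ell^{d/2}$, and a larger $B$ does not help. Our lower bound disproves the neural network theorems of Fu and Lee (2025): on some sub-Gaussian target, every member of their network class has constant error. At the correct size, their total variation rate holds without logarithmic factors.

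## 1 Introduction

An SGM produces samples by solving a reverse stochastic differential equation (SDE) whose drift contains a neural network [2]. An accurate score yields an accurate sampler [3]. Statistical analyses therefore construct a score approximation first, and then control the cost of learning it [4, 5].

Fu and Lee [1] follow this route under a sub-Gaussian assumption alone. From $n$ observations they state the total variation (TV) rate $\tilde O(n^{-1/2}t_0^{-d/4})$. Their networks are remarkably small: the depth is $O(\log^2n)$ and the width is $\tilde O(n^{3/d})$ or less. This raises three questions.

*How small can a score network be? Can a sampler, which evaluates its network continuously along a path, succeed with a network too small to represent the score? What is the cost of bounding the network's output?*

On the constructive side, Mu et al. [6] approximate the scores of compactly supported distributions. Gao and Jiao [7] show that $\tilde O(t_0^{-d/2})$ nonzero parameters suffice for sub-Gaussian targets, and they obtain the rate above with such networks. In the other direction, Dogariu and Bruna [8] prove width lower bounds for shallow approximations of the reverse drift in high dimension.

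Lower bounds for deep networks usually come from counting arguments [9–12], and they concern the function that the network computes. Such bounds do not automatically apply to dynamics. For example, iterating a ReLU network of fixed size in an enlarged state space approximates every continuous function [13], and a similar phenomenon occurs for polynomial differential equations [14]. We know of no earlier matching bounds for the distribution generated by a deep ReLU SGM. Table 1 compares the results.

**Table 1.** Network size for sub-Gaussian targets, with $\ell=\log(1/\epsilon)$.

| Paper | Task | Size | Status |
|---|---|---|---|
| [1] | Score and sampling | $W=\tilde O(n^{3/(2k)})$, $L=O(\log^2n)$ | Disproved in Corollary 1 |
| [7] | Score and sampling | $\tilde O(t_0^{-d/2})$ parameters | Sufficient |
| Theorem 1 | Score | $W^2L^2\asymp t_0^{-d/2}\ell^d$ | Necessary and sufficient |
| Theorem 2 | Sampling | $W^2L(L\ell+\log B)\asymp t_0^{-d/2}\ell^{d+1}$ | Necessary and sufficient |

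### 1.1 Our contributions

**The size of a score network.** Theorem 1 identifies the necessary width–depth product up to a constant factor, including the power of the logarithm. Its lower bound restricts neither the weights nor the outputs.

**The size of a sampler.** Theorem 2, our main result, gives the trade-off between width, depth and output bound. While $\log B\lesssim L\ell$, sampling needs as large a network as score approximation does. Beyond that point, the number of parameters can be reduced in inverse proportion to $\log B$, and no faster.

**Consequences for estimation.** Theorem 3 and Corollary 1 show that no training procedure attains the rates of [1] within the class specified there. Corollary 2 restores the rate for the early-stopped target with networks of the correct size.

Section 2 fixes notation, Section 3 states the results, and Section 4 explains the main ideas. Section 5 lists what remains open. Complete proofs are in the appendix.

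## 2 Preliminaries and Background

### 2.1 Notations and definitions

We write $|\cdot|$ for the Euclidean norm, $\{z\}$ for the fractional part of $z$, and $z_+=\max(z,0)$. The density of $\mathcal N(0,\sigma^2I_d)$ is $\varphi_\sigma$, and $\gamma_d=\mathcal N(0,I_d)$. Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed parameters $d,\alpha,A,s$ introduced below.

**Definition 1.** The class $\mathcal P_\alpha$ consists of the laws of random vectors $X\in\mathbb R^d$ with $|\mathbb EX|\le\alpha$ and $\mathbb Ee^{v\cdot(X-\mathbb EX)}\le e^{\alpha^2|v|^2/2}$ for all $v$.

**Deep ReLU neural networks.** Let $W\ge2$, $L\ge1$ and $B\in[2,\infty]$. The class $\mathcal{NN}(W,L,B)$ consists of the functions $\phi:\mathbb R^d\times[t_0,T]\to\mathbb R^d$ with $|\phi|_\infty\le B$ that are computed by ReLU networks with between $1$ and $L$ hidden layers, each of at most $W$ neurons. Weights and biases are arbitrary real numbers.

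### 2.2 Score-based generative models

**OU process and score matching.** Put $m_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. For independent $X_0\sim P$ and $Z\sim\gamma_d$, let $P_t$ and $p_t$ be the law and density of $X_t=m_tX_0+\sigma_tZ$. The score matching loss is
$$\mathcal L_P(\phi)=\int_{t_0}^T\mathbb E|\phi(X_t,t)-\nabla\log p_t(X_t)|^2\,dt .$$
Since $\nabla\log p_t(X_t)=-\mathbb E[Z\mid X_t]/\sigma_t$,
$$\mathbb E|\nabla\log p_t(X_t)|^4\lesssim\sigma_t^{-4}.\tag{1}$$

**The sampler.** For bounded measurable $\phi$, the equation
$$dY_\tau=\big(Y_\tau+2\phi(Y_\tau,T-\tau)\big)d\tau+\sqrt2\,d\mathbf B_\tau,\qquad Y_0\sim\gamma_d,\tag{2}$$
has a unique weak solution. Let $\mathbb Q_\phi$ be its path law on $[0,T-t_0]$, and let $Q_\phi$ be the law of $Y_{T-t_0}$. Girsanov's theorem and Pinsker's inequality give the standard bounds (see [3])
$$\mathsf{TV}(\mathbb Q_\phi,\mathbb Q_\psi)^2\le\tfrac12\,\mathbb E_{\mathbb Q_\phi}\int_0^{T-t_0}|\phi-\psi|^2(Y_\tau,T-\tau)\,d\tau\tag{3}$$
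and, for $T\ge1$,
$$\mathsf{TV}(P_{t_0},Q_\phi)\le\sqrt{\mathcal L_P(\phi)/2}+Ce^{-T}(1+\mathbb E|X_0|).\tag{4}$$

**Problem statement.** For $B<\infty$ we study
$$\mathcal E(W,L,B)=\sup_{P\in\mathcal P_\alpha}\ \inf_{\phi\in\mathcal{NN}(W,L,B)}\mathsf{TV}(P_{t_0},Q_\phi).$$
A lower bound on $\mathcal E$ applies to every training objective and every sample size.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Polynomial regime).** The parameters $d\ge1$, $\alpha>0$ and $A>2$ are fixed, and $\epsilon$ is sufficiently small in terms of them. With $\ell=\log(1/\epsilon)$,
$$\epsilon^A\le t_0\le\epsilon^{1/A},\qquad 2\ell\le T\le\epsilon^{-A}.$$

This covers the usual statistical setting, in which $t_0$ and $\epsilon$ are negative powers of $n$. We write
$$N_*=t_0^{-d/2}\ell^{\,d}.$$

### 3.2 Score approximation by deep neural networks

**Theorem 1 (Size of a Score Network).** *Suppose Assumption 1 holds.*

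*(a) If $W^2L^2\le cN_*$, then some $P\in\mathcal P_\alpha$ satisfies $\mathcal L_P(\phi)>\epsilon^2$ for all $\phi\in\mathcal{NN}(W,L,\infty)$.*

*(b) If $W^2L^2\ge CN_*$ and $C\le L\le N_*^{1/2-1/A}$, then for every $P\in\mathcal P_\alpha$ there is $\phi\in\mathcal{NN}(W,L,\infty)$ with $\mathcal L_P(\phi)\le\epsilon^2$ and $|\phi(\cdot,t)|_\infty\le C\sqrt\ell/\sigma_t$.*

### 3.3 Distribution approximation by SGMs

**Theorem 2 (Size of a Sampler).** *Suppose Assumption 1 holds and $B<\infty$.*

*(a) If $W^2L(L\ell+\log B)\le cN_*\ell$, then $\mathcal E(W,L,B)\ge\sqrt\epsilon/8$.*

*(b) Let $d\ge3$, $W\ge C$, $C\le L\le N_*^{1/2-1/A}$ and $B\ge C\sqrt{\ell/t_0}$. If $W^2L(L\ell+\log B)\ge CN_*\ell$, then $\mathcal E(W,L,B)\le\epsilon$.*

**Remark 1.** The output bound used in [1] has $\log B\asymp\ell$, and then the thresholds of the two theorems coincide. At the other extreme, $W$ and $L$ are constants and the threshold is $\log B\asymp N_*\ell$. Whenever $W^2L^2\le cN_*$ and Theorem 2(b) applies, the architecture generates every target but cannot approximate every score.

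### 3.4 Distribution estimation errors

Further below the threshold, the error is of constant order. The next result does not need Assumption 1.

**Theorem 3 (Errors of Small Networks).** *Let $0<t_0\le1$, $T\ge2$ and $B<\infty$. Put $V=W^2L\big(L\log(WL)+\log(BT)\big)$.*

*(a) If $V\le ct_0^{-d/2}$, then some $P\in\mathcal P_\alpha$ satisfies $\mathsf{TV}(P_{t_0},Q_\phi)>1/100$ for all $\phi\in\mathcal{NN}(W,L,B)$.*

*(b) For each $s>0$, some law $P$ with density $p\in C_c^\infty((0,1)^d)$ satisfies $\mathsf{TV}(P,Q_\phi)\ge c(V\log V)^{-s/d}$ for all $\phi\in\mathcal{NN}(W,L,B)$. The Sobolev norm of order $s$ and each Besov norm $\|p\|_{B^s_{q,q'}}$ are bounded independently of $W,L,B,T,t_0$.*

Theorem 2 of [1] uses a class $\mathcal F_n$ with width $O(n^{3/(2k)}\log n)$, depth $O(\log^2n)$ and outputs $O(\sqrt{\log n}/\sigma_t)$. It requires $k\ge6\log n/((d-2)\log t_0^{-1})$, which means $n^{3/k}\le t_0^{1-d/2}$. Hence $V\lesssim t_0^{1-d/2}\log^7n$. Theorem 3 and (4) now give the following.

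**Corollary 1.** *Fix $d\ge3$ and $0<s\le2$. Let $t_0=n^{-2/(d+2s)}$ and $\log n\le T\le n^{O(1)}$. For all large $n$ and every admissible $k$, some $P\in\mathcal P_\alpha$ satisfies*
$$\inf_{\phi\in\mathcal F_n}\mathsf{TV}(P_{t_0},Q_\phi)\ge10^{-2},\qquad\inf_{\phi\in\mathcal F_n}\mathcal L_P(\phi)\ge10^{-4}.$$
*Moreover, some $P$ as in Theorem 3(b) satisfies*
$$\inf_{\phi\in\mathcal F_n}\mathsf{TV}(P,Q_\phi)\gtrsim n^{-\frac{s}{d+2s}\left(1-\frac2d\right)}(\log n)^{-8s/d}.$$

Thus Theorems 1–3 and Corollaries 1–2 of [1] are false as uniform bounds over their target classes.

**Remark 2.** The faulty step is the Taylor remainder estimate for the kernel density estimator in Appendix D.2 of [1]. It bounds $|\frac1n\sum_i(h_i-b)^r|$ by $|\tilde h-b|^r$, where $\tilde h=(\frac1n\sum_ih_i^r)^{1/r}$. This fails for $r=2$, $b=\tilde h$ and nonconstant $h_i$. The issue is separate from the boundary bias for $s>1$ noted in [7].

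The rate for $P_{t_0}$ survives once the class is enlarged.

**Corollary 2.** *Suppose Assumption 1 holds with $\epsilon=1/n$. Consider the networks with the size and output bound of Theorem 1(b). Let $\hat\phi$ minimize over them, to within $n^{-2}$, the empirical denoising score matching loss on $[t_0,T]$ of $n$ i.i.d. observations from $P\in\mathcal P_\alpha$. Then*
$$\mathbb E\,\mathsf{TV}(P_{t_0},Q_{\hat\phi})\lesssim n^{-1/2}t_0^{-d/4}.$$

## 4 Proof Sketch

### 4.1 Proof sketch of the lower bounds

We compare the number of distinguishable samplers with the number of distinguishable targets.

**Proposition 1 (Counting Samplers).** *Let $0<\delta\le1/2$, $0<t_0\le1$ and $2\le B,R,T<\infty$. Let $\nu_1,\dots,\nu_M$ be laws at pairwise TV distance greater than $7\delta$, with $\nu_i(|y|_\infty\ge R)\le\delta$. If each $\nu_i$ is within $\delta$ of $Q_{\phi_i}$ for some $\phi_i\in\mathcal{NN}(W,L,B)$, then*
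$$\log M\le C_d\,W^2L\big(L\log(WL)+\log(BRT/\delta)\big).$$

The weights are unbounded, so no Lipschitz estimate is available. Instead, Brownian noise prevents a bounded drift from keeping the process in a set of very small volume. This is an elementary form of Krylov's occupation estimate [18]. It reduces the problem to counting networks in $L^1$.

A pseudo-dimension bound would multiply $\log B$ by $W^2L^2\log(WL)$. To get the sharp coefficient $W^2L$, we combine the layerwise count of [10] with the connected-component method of [15, 16].

**Proposition 2 (Counting Targets).** *Under Assumption 1, there are at least $\exp(cN_*\ell)$ laws $P\in\mathcal P_\alpha$ whose marginals $P_{t_0}$ are at pairwise TV distance at least $\sqrt\epsilon$.*

About $N_*$ Fourier modes survive both the tail decay and the smoothing, and each carries order $\ell$ bits. Related counts for Gaussian mixtures appear in [20, 21].

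### 4.2 Proof sketch of the upper bounds

Local moment matching [19, 20] replaces the target by $O(N_*)$ atoms. Only $O(\ell^d)$ of them affect the score at a given point. For Theorem 1(b), the network retrieves these atoms using bit extraction [10, 11], and then evaluates the score formula.

The term $\log B$ in Theorem 2 needs a different construction.

**Proposition 3 (Sampling with a Large Drift).** *Suppose Assumption 1 holds, $d\ge3$ and $W,L\ge C$. If $\log B\ge C\ell\big(1+N_*/(W^2L)\big)$, then $\mathcal E(W,L,B)\le\epsilon$.*

The network stores order $W^2L$ real numbers, each holding the digits of many atoms. The SDE reads the digits, in the spirit of [13, 14]. Exponential growth shifts them, and an oscillator perturbed by one ReLU neuron takes integer parts. Walker's alias method [24] selects an atom, and a final period of free diffusion adds the Gaussian noise.

## 5 Conclusion and Discussion

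### 5.1 Conclusion

For early-stopped sub-Gaussian targets, score approximation is governed by $W^2L^2$ and sampling by $W^2L(L+\ell^{-1}\log B)$. In both cases the threshold is $t_0^{-d/2}\ell^d$, up to a constant factor.

### 5.2 Limitations and future work

**Remaining ranges.** We have not determined the role of $\log B$ in dimensions one and two. Theorem 1(b) also excludes depths close to $\sqrt{N_*}$. Our constants are not tracked in $d$.

**Computation.** The constructions use weights of high precision, and the sampler is the exact SDE, as in [1]. The drift in Proposition 3 is very stiff, and its purpose is to show that the lower bound is sharp. The trade-off for a prescribed number of discretization steps is left open.

# Appendix

## A Lower Bounds

### A.1 Counting networks

We use the following consequence of [17]. Given $k\ge1$ polynomials of degree at most $\Delta\ge1$ in $p$ variables, partition $\mathbb R^p$ by their sign vector in $\{-,0,+\}^k$. Then the parts have at most $(10k\Delta)^p$ connected components in total.

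**Lemma 1.** *Let $\mu$ be a probability measure on $\mathbb R^d\times[t_0,T]$ and let $0<\xi<1$. Suppose $\phi_1,\dots,\phi_M\in\mathcal{NN}(W,L,B)$ satisfy $\int|\phi_i-\phi_j|_1\,d\mu\ge\xi B$ for $i\ne j$. Then*
$$\log M\le C_dW^2L\big(L\log(WL)+\log(1/\xi)\big).$$

*Proof.* Assume $M\ge3$. Padding with zero neurons and identity layers puts all the networks in one family $\phi_\theta$, $\theta\in\mathbb R^p$, with $p\le C_dW^2L$.

**Step 1: Reduction to sign vectors.** Put $m=\lceil4d\xi^{-1}\log M\rceil$. For $j\le m$, independently draw an input $z_j\sim\mu$, a uniform coordinate $k_j$, and a uniform threshold $u_j\in[-B,B]$. Set
$$G_j(\theta)=\phi_\theta(z_j)_{k_j}-u_j.$$
Each draw separates a given pair of our networks with probability at least $\xi/(2d)$. By a union bound, with positive probability the $M$ networks have distinct sign vectors in $\{-1,1\}^m$.

A locally Lipschitz image of $\mathbb R^p$ in $\mathbb R^{p+1}$ is a null set. Hence, almost surely, no $p+1$ of the $G_j$ have a common zero. Fix a draw with both properties.

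**Step 2: Reduction to $p$ inputs.** For $I\subseteq\{1,\dots,m\}$, let $Z_I$ be the common zero set of $(G_j)_{j\in I}$. Given an attained sign vector $v\in\{-1,1\}^m$, consider the closed set
$$H_v=\{\theta:v_jG_j(\theta)\ge0\text{ for all }j\}.$$
Choose a point of $H_v$ whose set $I$ of vanishing indices is maximal. Then $|I|\le p$. Let $Z$ be the connected component of $Z_I$ through this point.

By maximality, at every point of $Z\cap H_v$ the inequalities with $j\notin I$ are strict. So $Z\cap H_v$ is both open and closed in $Z$, and it equals $Z$. It follows that $I$, $(v_j)_{j\in I}$ and $Z$ determine $v$. Writing $b_0$ for the number of components,
$$M\le(2m+1)^p\max_{|I|\le p}b_0(Z_I).$$

**Step 3: Counting components.** Fix a nonempty $I$ with $|I|\le p$, and record the signs of all pre-activations at the inputs $z_j$, $j\in I$. Once the signs in earlier layers are fixed, the pre-activations of a layer are at most $pW$ polynomials in $\theta$ of degree at most $L$. So at most $(10pWL)^{pL}$ patterns occur.

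The part of $Z_I$ with a given pattern is defined by one sign condition on at most $pW(L+1)$ polynomials of degree at most $L+1$. Applying the component bound once more gives $b_0(Z_I)\le(WL)^{CpL}$. Therefore
$$\log M\le Cp\big(L\log(WL)+\log(1/\xi)+\log\log M\big).$$
Finally, $x\le a+b\log x$ implies $x\le2a+2b\log(2b)$, and $\log(Cp)\lesssim\log(WL)$. This removes the last term. ∎

### A.2 Proof of Proposition 1

Let $D=(-2B-R,\,2B+R)^d$ and $\tau_1=T-t_0$.

**Step 1: The samplers rarely leave $D$.** Under $\mathbb Q_{\phi_i}$, suppose that $Y$ is first outside $D$ at time $\tau_0\le\tau_1$, say with $k$th coordinate at least $2B+R$. By (2),
$$e^{\tau_0-\tau_1}Y_{\tau_1,k}\ge Y_{\tau_0,k}-2B+\sqrt2\int_{\tau_0}^{\tau_1}e^{\tau_0-\tau}\,d\mathbf B_{\tau,k}.$$
Given the past at $\tau_0$, the integral is nonnegative with probability at least $1/2$. In that case $Y_{\tau_1,k}\ge R$. An exit in the negative direction is symmetric. So the exit probability is at most $2Q_{\phi_i}(|y|_\infty\ge R)\le4\delta$.

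**Step 2: Separation along paths.** Fix $i\neq j$. Let $\psi$ equal $\phi_j$ for $y\in D$ and $\phi_i$ otherwise. The laws $\mathbb Q_\psi$ and $\mathbb Q_{\phi_j}$ agree on paths that stay in $D$, so their TV distance is at most $4\delta$. Since $\mathsf{TV}(Q_{\phi_i},Q_{\phi_j})>5\delta$, inequality (3) for $\phi_i$ and $\psi$ gives
$$\mathbb E_{\mathbb Q_{\phi_i}}\int_0^{\tau_1}F(Y_\tau,T-\tau)\,d\tau>2\delta^2,\qquad F=|\phi_i-\phi_j|^2\mathbf 1_D\le4dB^2.\tag{5}$$

**Step 3: Separation in Lebesgue measure.** Let $0<h\le1$ and $\tau\ge h$. Condition on the past at time $\tau-h$, and compare with the process that uses $\phi=0$ from then on. By (3), the two laws of $Y_\tau$ are within $B\sqrt{dh}$ in TV. The second law is Gaussian with density at most $h^{-d/2}$. Hence
$$\mathbb EF(Y_\tau,T-\tau)\le CB^3\sqrt h+h^{-d/2}\int F(y,T-\tau)\,dy.$$
Times $\tau<h$ contribute at most $4dB^2h$ to (5). Since $F\le2B|\phi_i-\phi_j|_1$,
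$$2\delta^2\le CB^3T\sqrt h+2Bh^{-d/2}\int_{D\times[t_0,T]}|\phi_i-\phi_j|_1.$$
Choose $h$ so that the first term on the right equals $\delta^2$. Then Lemma 1 applies with $\mu$ uniform on $D\times[t_0,T]$ and $\xi=(\delta/(BRT))^{C_d}$. ∎

### A.3 Proof of Proposition 2

Write $\sigma=\sigma_{t_0}$, $m=m_{t_0}$ and $a=\alpha/3$. For a small constant $\kappa>0$, chosen in Step 2, let
$$\Omega=\Big\{\omega\in\frac{\pi}{\kappa\sqrt\ell}\,\{1,2,\dots\}^d:\ |\omega|_\infty\le\frac{\kappa\sqrt\ell}{\sigma}\Big\}.$$
Its cardinality is $D\asymp N_*$. Define
$$f_\theta(x)=\sum_{\omega\in\Omega}\theta_\omega\sin(\omega\cdot x),\qquad\Theta=\{\theta\in\mathbb R^D:\|f_\theta\|_\infty\le1/2\}.$$

**Step 1: The targets.** Since $f_\theta$ is odd, $\varphi_a(1+f_\theta)$ is the density of a law $P^\theta$ for each $\theta\in\Theta$. Its mean has norm at most $a/2$. For independent $X,X'\sim P^\theta$, Jensen's inequality and the density bound $\frac32\varphi_a$ give
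$$\mathbb Ee^{v\cdot(X-\mathbb EX)}\le\mathbb E\cosh(v\cdot(X-X'))\le1+\tfrac94\big(e^{a^2|v|^2}-1\big)\le e^{9a^2|v|^2/4}.$$
Thus $P^\theta\in\mathcal P_\alpha$.

**Step 2: Separation after smoothing.** Put $b^2=m^2a^2+\sigma^2$, $\rho=ma^2/b^2$ and $u=a^2\sigma^2/b^2$. Then $b\asymp1$, $\rho\asymp1$ and $u\asymp\sigma^2$. When $X_0$ has density $\varphi_a$, its conditional law given $X_{t_0}=y$ is $\mathcal N(\rho y,uI_d)$. Hence the densities of $P^\theta_{t_0}$ and $P^{\theta'}_{t_0}$ differ by $\varphi_bF$, where
$$F(y)=\sum_\omega(\theta_\omega-\theta'_\omega)\,e^{-u|\omega|^2/2}\sin(\rho\,\omega\cdot y).$$
This is a conditional expectation of $f_\theta-f_{\theta'}$, so $|F|\le1$.

The sines are orthogonal on the cube $|y|_\infty\le\kappa\sqrt\ell/\rho$. Integrating $\varphi_b|F|\ge\varphi_bF^2$ over this cube yields
$$\mathsf{TV}(P^\theta_{t_0},P^{\theta'}_{t_0})\ge c(\kappa^2\ell)^{d/2}e^{-C\kappa^2\ell}|\theta-\theta'|^2\ge\epsilon^{1/4}|\theta-\theta'|^2.\tag{6}$$
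Here $c,C$ do not depend on $\kappa$, and we fix $\kappa$ so that $C\kappa^2\le1/5$.

**Step 3: Volume.** Draw $\theta$ uniformly from the cube $|\theta|_\infty\le1/(\ell\sqrt D)$. By Hoeffding's inequality, $\Pr(|f_\theta(x)|>1/4)\le2e^{-\ell^2/32}$ for each $x$. The function $f_\theta$ has period $2\kappa\sqrt\ell$ in each coordinate and is $\epsilon^{-C}$-Lipschitz. A union bound over a net of $\epsilon^{-C'}$ points shows that $\Theta$ contains at least half of the cube.

A ball of radius $r$ in $\mathbb R^D$ has volume at most $(5r/\sqrt D)^D$. So a maximal $\epsilon^{1/8}$-separated subset of $\Theta$ has at least
$$\tfrac12\big(2\epsilon^{-1/8}/(5\ell)\big)^D\ge e^{D\ell/10}$$
elements. Inequality (6) completes the proof. ∎

### A.4 Proofs of Theorems 2(a), 1(a) and 3

**Theorem 2(a).** Take the targets of Proposition 2, with $\delta=\sqrt\epsilon/8$ and $R=1/\epsilon$. The hypothesis implies $\log(WL)\lesssim\ell$. If $\mathcal E(W,L,B)<\delta$, Proposition 1 gives $N_*\ell\lesssim W^2L(L\ell+\log B)$. This is a contradiction when $c$ is small. ∎

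**Theorem 1(a).** Suppose every $P\in\mathcal P_\alpha$ has a network with loss at most $\epsilon^2$. Clip its outputs at $B=\epsilon^{-C}$. The result lies in $\mathcal{NN}(\max(W,2d),L+1,B)$.

Clipping increases the pointwise error by at most $|\nabla\log p_t|\,\mathbf 1\{|\nabla\log p_t|>B\}$. By (1), the integrated mean square of this term is $O(Tt_0^{-2}B^{-2})\le\epsilon^2$. So the clipped network has loss at most $4\epsilon^2$, and TV error at most $2\epsilon$ by (4). This contradicts Theorem 2(a) when $c$ is small. ∎

**Theorem 3.** We use the Varshamov–Gilbert bound [28, Lemma 2.9]: for $D\ge8$, there are at least $2^{D/8}$ binary words of length $D$ at pairwise Hamming distance at least $D/8$.

(a) The hypothesis forces $t_0$ to be small. In the ball of radius $\alpha$, choose $D\asymp t_0^{-d/2}$ pairs of points, with all $2D$ points at mutual distance at least $C_0\sqrt{t_0}$. A word selects one point from each pair. The uniform law on the selected points lies in $\mathcal P_\alpha$, by Hoeffding's lemma. Distinct words give laws at TV distance at least $1/8$.

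For large $C_0$, rounding $X_{t_0}/m_{t_0}$ to the nearest point recovers $X_0$ with probability at least $0.99$. So the marginals at $t_0$ are separated by $1/8-0.02>0.07$. If the claim failed, Proposition 1 with $\delta=0.01$ and constant $R$ would give $D\lesssim V$.

(b) Fix a density $p_*\in C_c^\infty((0,1)^d)$ that is positive on $[1/4,3/4]^d$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with integral zero. Place $D\asymp h^{-d}$ disjoint cubes $x_j+(0,h)^d$ in $[1/4,3/4]^d$. Associate with a word $v$ the density
$$p_v=p_*+ch^s\sum_jv_j\,\psi((x-x_j)/h).$$
For an integer $r>s$, the $r$th modulus of smoothness of $p_v-p_*$ at scale $u$ is $O(h^s\min\{1,(u/h)^r\})$ in every $L^q$. This gives the asserted norm bounds.

The pairwise TV distances exceed $7\delta$ for some $\delta\asymp h^s$. If every $p_v$ were within $\delta$ of a sampler, Proposition 1 would give $h^{-d}\lesssim V\log(1/h)$. This fails for $h^{-d}=C_1V\log V$ with $C_1$ large. ∎

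## B Score Approximation by Deep Neural Networks

### B.1 Auxiliary lemmas

A *gated network* is a layered network whose units compute $u\,\mathbf 1\{v>0\}$, where $u$ and $v$ are affine functions of the previous layer. Such units can copy values, compute ReLU and thresholds, and test integers for equality. For an integer $b\ge2$, successive extraction of base-$b$ digits computes $\lfloor z\rfloor$ on $[0,b^k)$ with width $O(b)$ and depth $O(k)$.

**Lemma 2 (Removing Gates).** *If $\psi$ is a gated network of width $W$ and depth $L$, there are ReLU networks $\psi_\Lambda$ of width $3W$ and depth $2L$ such that, at each input, $\psi_\Lambda=\psi$ for all large $\Lambda$.*

*Proof.* Replace each unit by
$$(u+\Lambda v_+)_+-(u-\Lambda v_+)_+-\Lambda v_+.$$
This is $u$ clipped to $[-\Lambda v_+,\Lambda v_+]$, which equals $u\mathbf 1\{v>0\}$ for large $\Lambda$. Induct over the layers. ∎

After the outputs are clipped, dominated convergence applies both to $\mathcal L_P$ and to (3). It therefore suffices to construct gated networks followed by a clipping layer.

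**Lemma 3 (Tables).** *Let $M,J,W,L,k$ and $b\ge2$ be positive integers with $Jb\le W$, $MJ\le W^2L^2$ and $M\le b^k$. Every map $\{0,\dots,M-1\}\to\{0,\dots,b-1\}^J$ is computed by a gated network of width $O(W)$ and depth $O(L+k)$.*

*Proof.* Put $W'=\lceil W/J\rceil$. Using integer parts, write the input as $((uW+v)W'+w)L+r$, with $u,r<L$, $v<W$ and $w<W'$. Let $\theta_{u,v,w,j}\in[0,1)$ be the number whose $L$ base-$b$ digits are the $j$th outputs for $r=0,\dots,L-1$. Unused entries are zero.

First run $L$ stages of constant depth, indexed by $u'$. Stage $u'$ forms the $W$ indicators $\mathbf 1\{(u,v)=(u',v')\}$. It then forms the $W'J\le2W$ values
$$\mathbf 1\{w=w'\}\sum_{v'}\theta_{u',v',w',j}\,\mathbf 1\{(u,v)=(u',v')\},$$
and adds their sum over $w'$ to the $j$th of $J$ accumulators. At the end, the accumulators hold $\theta_{u,v,w,j}$.

Next run $L$ stages that each remove the leading digit of every accumulator, using $O(Jb)$ units. Keep the digits found in stage $r$, counting from zero. ∎

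Fix a large constant $a\ge2$ and put $\xi=\epsilon^a$. Choose $R_0=C\sqrt\ell$ so that $\gamma_d$ and every $P\in\mathcal P_\alpha$ satisfy
$$P(|x|_\infty>R_0)\le\xi.\tag{7}$$
Let $\mathsf k(u)=(1,u)\,e^{-\sum_iu_i^2/2}\in\mathbb R^{1+d}$, and define
$$(f_P,g_P)(y,t)=\int\mathsf k\Big(\frac{m_tx-y}{\sigma_t}\Big)P(dx).$$
Then $p_t=(2\pi\sigma_t^2)^{-d/2}f_P$ and $\nabla\log p_t=g_P/(\sigma_tf_P)$.

**Lemma 4 (Local Moment Matching).** *Let $P$ satisfy (7) and let $0<h\le1$. Partition $[-R_0,R_0]^d$ into $O(h^{-d})$ equal cubes of side between $h\sqrt\ell$ and $2h\sqrt\ell$. There is a law $P^h$ on this box, with $O(\ell^d)$ atoms in each cube, such that*
$$|(f_P,g_P)-(f_{P^h},g_{P^h})|_\infty\le3\xi\quad\text{whenever }\sigma_t\ge h.$$

*Proof.* Move the mass outside the box to the origin. This costs at most $2\xi$, since $|\mathsf k|_\infty\le1$.

Let $x$ range over the complex polydisc of radius $2h\sqrt\ell$ about the centre of a cube. Each coordinate of $(m_tx-y)/\sigma_t$ has imaginary part at most $2\sqrt\ell$ in absolute value. So the integrand is bounded by $e^{C\ell}$, uniformly in real $y$. By Cauchy's estimates, its Taylor polynomial of degree $D$ in each variable has error at most $Ce^{C\ell}2^{-D}$ on the cube. This is at most $\xi/2$ for some $D=O(\ell)$.

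By Carathéodory's theorem, the measure on each cube can be replaced by at most $(D+1)^d$ atoms with the same mixed moments of these degrees. Summing over the cubes adds an error of at most $\xi$. ∎

### B.2 Proof of Theorem 1(b)

The only property of $P$ that we use is (7). Put $b=\lfloor N_*^{1/(2A)}\rfloor$. The hypotheses give $\epsilon^{-c}\le b\le\sqrt W$.

**Step 1: Local lists.** Consider the $O(\ell)$ scales $h=2^j\sigma_{t_0}\le1$, $j\ge0$. At each scale, cover $[-2R_0,2R_0]^d$ by a grid of $O(h^{-d})$ cubes of side $h\sqrt\ell$. The *key* of $(y,t)$ consists of the scale with $h\le\sigma_t<2h$ and the cube containing $y$. Summing over scales, there are $M=O(t_0^{-d/2})$ keys.

For each key, list the atoms of $P^h$ within distance $Ch\sqrt\ell$ of its cube. There are $O(\ell^d)$ of them. Every atom $x$ satisfies $|m_tx-x|\le\sigma_t^2|x|\lesssim h\sqrt\ell$. So for large $C$, the omitted atoms contribute at most $\xi$ to $(f_{P^h},g_{P^h})$.

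Round the locations and weights to precision $\epsilon^{C}$. The resulting finite sums $(\tilde f,\tilde g)$ are within $5\xi$ of $(f_P,g_P)$. Each list consists of $J=O(\ell^d)$ digits in base $b$, so $MJ\lesssim N_*$.

**Step 2: Retrieving a list.** Compute the cube index at all scales in parallel, and select the correct scale by thresholds on $t$. This takes width $O(\ell b)$ and constant depth. Lemma 3, applied with small constant fractions of $W$ and $L$, then returns the list.

**Step 3: Arithmetic.** Put $\rho=\xi^{1/3}$. We need to evaluate
$$\frac{\tilde g}{\sigma_t\max(\tilde f,\rho)}.\tag{8}$$
This is a circuit of constant depth with $O(\ell^d)$ operations. The operations are linear combinations, maxima, products on $[-\epsilon^{-C},\epsilon^{-C}]^2$, the map $e^{-z}$ on $[0,\infty)$, and the map $z^{-1/2}$ on $[\epsilon^C,2]$.

By [22, Theorem 1.1], any $F\in C^r([0,1]^2)$ is approximated with uniform error $O_r(\|F\|_{C^r}b^{-r})$ by a ReLU network of width $O_r(b\log b)$ and depth $O_r(1)$. Apply this to the rescaled product, to $e^{-z}$ truncated at $z=C\ell$, and to $z^{-1/2}$ rescaled on each of $O(\ell)$ dyadic intervals. A large constant $r$ gives any prescribed accuracy $\epsilon^{C'}$.

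Clip the inputs of each operation to its domain, on which it is $\epsilon^{-O(1)}$-Lipschitz. Then (8) is computed within $\rho$ in constant depth and width $b\,\ell^{O(1)}=o(W)$.

**Step 4: Approximation error.** Under the posterior law of $u=(m_tX_0-y)/\sigma_t$ given $X_t=y$, we have $\mathbb Ee^{|u|^2/2}=1/f_P$. Jensen's inequality gives
$$|\nabla\log p_t|\le\sigma_t^{-1}\sqrt{2\log(1/f_P)}.$$
Clip the network's outputs at a piecewise linear function of $t$ that has $O(\ell)$ pieces and lies between $\sqrt{2a\ell}/\sigma_t$ and $C\sqrt\ell/\sigma_t$.

On the set where $|y|_\infty\le2R_0$ and $f_P\ge2\rho$, clipping does not increase the error. There the error is $O(\xi/(\sigma_t\rho^2)+\rho)=O(\rho/\sigma_t)$. The complement has $P_t$-probability at most $2\xi+C\rho\,t_0^{-d/2}R_0^d$. By (1) and the Cauchy–Schwarz inequality,
$$\mathcal L_P(\phi)\lesssim T\,t_0^{-1}\ell\,\big(\rho\,t_0^{-d/2}R_0^d\big)^{1/2}.$$
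This is at most $\epsilon^2/2$ when $a$ is large in terms of $d$ and $A$. Lemma 2 completes the proof. ∎

### B.3 Proof of Corollary 2

We use the observation that fitting the empirical score reproduces a kernel density estimator [27]. Let $\hat P$ be the empirical measure. Up to a term independent of $\phi$, the empirical denoising loss is $\mathcal L_{\hat P}(\phi)$ [26].

With probability at least $1-1/n$, all observations lie in $[-R_0,R_0]^d$. Then Appendix B.2 applies to $\hat P$ and gives $\mathcal L_{\hat P}(\hat\phi)\le2n^{-2}$. By (4), $\mathsf{TV}(\hat P_{t_0},Q_{\hat\phi})\lesssim1/n$.

The remaining term is bounded as in [25]. Let $q$ be the density of $m_{t_0}X_0+\sigma_{t_0}Z/\sqrt2$. Bounding the variance pointwise gives
$$\mathbb E\|\hat p_{t_0}-p_{t_0}\|_1\le n^{-1/2}(4\pi\sigma_{t_0}^2)^{-d/4}\int\sqrt q.$$
The integral is $O(1)$, by the Cauchy–Schwarz inequality with weight $(1+|y|)^{d+1}$. ∎

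## C Sampling with a Large Drift

### C.1 Running a program with the SDE

Let $d\ge3$, and write $\zeta=x_2+\mathrm ix_3$. Let $\bar x_1$ be $x_1$ clipped to $[0,1]$. For $0<\delta\le1/4$, define
$$\psi(u)=\cos(2\pi u)\,(\cos2\pi u-\cos2\pi\delta)_+,\qquad c_\delta=\int_{-\delta}^\delta\psi,\qquad S(u)=\frac1{c_\delta}\int_0^u\psi-\frac12 .$$
Then $c_\delta\gtrsim\delta^3$, the function $S$ is $c_\delta^{-1}$-Lipschitz, and $S(u+1)=S(u)+1$. Moreover,
$$S(u)=\lfloor u\rfloor\quad\text{if }\operatorname{dist}(u,\mathbb Z)\ge\delta.\tag{9}$$

Given $K\ge3$, call a quantity *polynomial* if it is at most $K^{O(1)}$. A *program* is a sequence of $O(1)$ instructions of the following three types.

* **(I1)** $x_k\leftarrow ax_k+g(x)$. Here $g$ is a ReLU network that does not depend on $x_k$, and $|g(0)|$ and $\operatorname{Lip}g$ are polynomial. Either $a=0$, or $a>0$ with $a$ and $1/a$ polynomial.
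* **(I2)** $\zeta\leftarrow e^{\lambda\bar x_1}\zeta$. Here $\lambda\in\mathbb C$, and $|\lambda|$ and $e^{|\operatorname{Re}\lambda|}$ are polynomial.
* **(I3)** $\zeta\leftarrow S(ax_1)$. Here $a>0$, and $a$, $1/a$ and $1/\delta$ are polynomial.

On balls of polynomial radius, each instruction has polynomial values and a polynomial Lipschitz constant. The same is true of the map $\Pi$ computed by a program.

**Lemma 5.** *Given a program $\Pi$ and a constant $r$, there are a time $\eta\le K^{-r}$ and a drift $\beta(x,\tau)$ with the following property. If $dX=\beta\,d\tau+\sqrt2\,d\mathbf B$ and $|X_0|\le K^r$, then with probability at least $1-K^{-r}$,*
$$|X_\eta-\Pi(X_0)|\le K^{-r},\qquad\sup_{\tau\le\eta}\big(|X_\tau|+|\beta(X_\tau,\tau)|\big)\le K^{O(1)}.$$
*The drift is a gated network. Its width and depth are at most a constant times the largest width and depth of the networks $g$ in the program.*

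*Proof.* Call a ReLU vector field $F$ *admissible* if, for some polynomial $K'\ge3$,
$$|F(0)|\le K',\qquad\operatorname{Lip}F\le K',\qquad\langle F(x)-F(x'),x-x'\rangle\le(\log K')\,|x-x'|^2.\tag{10}$$
A *move* follows an admissible field for time $1$. If the first component of the field vanishes, a move may instead follow it for time $\bar x_1$.

**Step 1: Instructions (I1) and (I2).** For (I1) with $a>0$, put $\lambda=1/(1+\operatorname{Lip}g)$. Multiply $x_k$ by $a\lambda$, add $\lambda g$, and multiply by $1/\lambda$. These are the unit-time flows of
$$\log(a\lambda)\,x_ke_k,\qquad\lambda g\,e_k,\qquad\log(1/\lambda)\,x_ke_k,$$
all of which are admissible. The case $a=0$ is approximated by taking $a$ to be a large negative power of $K$.

Instruction (I2) is the flow of $\dot\zeta=\lambda\zeta$ for time $\bar x_1$.

**Step 2: Instruction (I3).** Let $u=ax_1$. Choose an even integer $U$ of polynomial size with $U\ge2|u|$ throughout the ball under consideration. Use (I1) to set $x_1=u/U+1/2$ and $\zeta=1$. For a small $\lambda\in(0,1]$, follow
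$$\dot\zeta=2\pi\mathrm iU\zeta+\lambda\,(\operatorname{Re}\zeta-\cos2\pi\delta)_+$$
for time $x_1$. Then follow $\dot\zeta=-2\pi\mathrm iU\zeta$ for time $x_1$. Both fields are admissible, because rotations contribute nothing to the inner product in (10).

Along the first flow, put $z(\tau)=e^{-2\pi\mathrm iU\tau}\zeta(\tau)$. The two moves end at $\zeta=z(x_1)$. Since $|\dot z|\le\lambda|z|$, we have $|z-1|\le2\lambda$, and hence $|\operatorname{Re}\dot z-\lambda\psi(U\tau)|\le2\lambda^2$. Integrating,
$$\Big|\operatorname{Re}z(x_1)-1-\frac{\lambda c_\delta}{U}\Big(S(u)+\frac{U+1}2\Big)\Big|\le2\lambda^2.$$
So an increasing affine map of $x_2$ gives $S(u)$ within $2\lambda U/c_\delta$. Finally, set $x_3=0$ and restore $x_1$.

Choose $1/\lambda$ to be a large power of $K$. Then implement the auxiliary instructions (I1) accurately enough. In this way each instruction is realized by $O(1)$ moves, to any inverse polynomial accuracy, on any ball of polynomial radius. By the polynomial Lipschitz bounds, the same holds for $\Pi$.

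**Step 3: Noise.** Give each move a time slot of length $\eta_0$, and let $\tau\in[0,1]$ denote rescaled time within the slot. Use the drift $\eta_0^{-1}\chi F(X)$. Here $\chi=1$ for a move of duration $1$, and $\chi=\mathbf 1\{\tau<X_1\}$ for a move of duration $\bar x_1$. The sum of these drifts, each gated to its slot, is a gated network of the stated size.

In rescaled time, the noise $w$ is $\sqrt{2\eta_0}$ times a Brownian motion. Let $x(\tau)$ be the noiseless move, with gate $\chi_0$. Suppose that $|X(0)-x(0)|\le\nu$ and $\sup|w|\le\nu$. In a move of duration $\bar x_1$, the first coordinate has no drift. So the equation can be solved path by path, and $\chi\neq\chi_0$ only on a set of times of measure at most $4\nu$.

By (10), $|x(\tau)|\le K'(|x(0)|+K')$. Also by (10), the error $e=X-w-x$ satisfies
$$\frac{d}{d\tau}|e|\le(\log K')|e|+K'\nu+|\chi-\chi_0|\,|F(x)|\quad\text{a.e.}$$
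Grönwall's inequality gives $\sup|X-x|\le K^{O(1)}\nu$, with an exponent independent of $\eta_0$.

Take $1/\eta_0$ to be a sufficiently large power of $K$. With probability at least $1-K^{-r}$, we have $\sup|w|\le\eta_0^{1/4}$ in every slot. Iterating the last bound over the $O(1)$ moves proves the lemma. ∎

### C.2 Proof of Proposition 3

Write $\sigma=\sigma_{t_0}$ and $R=1/\epsilon$.

**Step 1: A discrete target.** Apply Lemma 4 with $h=\sigma$, and multiply the atoms by $m_{t_0}$. This gives a law $\mu$ with $N_0\lesssim N_*$ atoms in the ball of radius $R$. The densities of $\mu*\varphi_\sigma$ and $P_{t_0}$ differ by $O(\xi\sigma^{-d})$. Both laws put mass at most $2\xi$ outside $[-2R_0,2R_0]^d$. If the exponent in $\xi=\epsilon^a$ is large, then
$$\mathsf{TV}(\mu*\varphi_\sigma,P_{t_0})\le\epsilon/4.$$

Put $J=\min(N_0,\lceil cW^2L\rceil)$, $m=\lceil N_0/J\rceil$ and $N=Jm$. The alias representation [24] writes any law with at most $N$ atoms as an equal mixture of $N$ two-point laws:
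$$\mu=\frac1N\sum_{i=0}^{N-1}\big(p_i\delta_{y_i}+(1-p_i)\delta_{y_i'}\big).$$
To obtain it, pad to $N$ atoms with zero weights. Then repeatedly remove the lightest atom, and complete its mass to $1/N$ with mass taken from the heaviest.

**Step 2: Encoding.** Let $M=\lceil\epsilon^{-C_0}\rceil$, with $C_0$ large enough that in particular $M\ge N+T+R$. Put
$$q=2d+1,\qquad K=M^{qm},\qquad\delta=1/(2M).$$
Define $\Gamma:[0,1]^d\to\mathbb R^d$ by
$$\Gamma_2(v)+\mathrm i\Gamma_3(v)=Rv_2e^{2\pi\mathrm iv_3},\qquad\Gamma_k(v)=R(2v_k-1)\quad(k\ne2,3).$$
This map is $O(R)$-Lipschitz, and its image contains the ball of radius $R$.

Let $\Phi$ be the standard normal distribution function. For each $i$, choose a *record* $(e,v,v')$ of $q$ digits from $\{1,\dots,M-2\}$ such that
$$|\Phi(R(2e/M-1))-p_i|+|\Gamma(v/M)-y_i|+|\Gamma(v'/M)-y_i'|\lesssim R/M.\tag{11}$$
For $0\le j<J$, let $\theta_j\in(0,1)$ be the number whose base-$M$ expansion lists the records $jm,\dots,jm+m-1$, followed by ones. The restriction on the digits gives
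$$\{M^k\theta_j\}\in[1/M,\,1-1/M]\quad\text{for all integers }k\ge0.\tag{12}$$

On $[jm,\,jm+m-1]$, set $g_1(x)=\theta_j$ and $g_2(x)=(x-jm)/m$. Interpolate linearly between these intervals, and extend by constants. Both functions are bounded by $1$, are $1$-Lipschitz, and have at most $2J$ breakpoints.

By [23, Theorem 3.1], a continuous piecewise linear function on an interval with $k$ breakpoints is a ReLU network of any width $W'\ge8$ and depth $O(1+k/W'^2)$. Clipping the input gives the constant extension. So for small $c$, the functions $g_1$ and $g_2$ fit within prescribed constant fractions of $W$ and $L$.

**Step 3: Reading a random record.** Let $\operatorname{Frac}(a)$ denote the two instructions $\zeta\leftarrow S(ax_1)$; $x_1\leftarrow ax_1-x_2$. By (9), they replace $x_1$ by $\{ax_1\}$ whenever $ax_1$ is at distance at least $\delta$ from the integers. The program $\Pi_1$ is:

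1. $\operatorname{Frac}(M)$; $\ \zeta\leftarrow S(Nx_1)$; $\ x_1\leftarrow x_2$.
2. $x_2\leftarrow g_1(x_1)$; $\ x_3\leftarrow g_2(x_1)$; $\ x_1\leftarrow x_3$; $\ x_3\leftarrow0$.
3. $\zeta\leftarrow K^{\bar x_1}\zeta$; $\ x_1\leftarrow x_2$; $\ \operatorname{Frac}(1)$; $\ x_2\leftarrow0$.

Start from $x\sim\gamma_d$. The Gaussian density has bounded variation, so $\{Mx_1\}$ is within $O(1/M)$ of uniform in TV. Hence, up to a TV error $O(1/M)$, line 1 makes $x_1$ a uniform index $i=jm+r$ with $0\le j<J$ and $0\le r<m$.

Line 2 gives $x_1=r/m$ and $\zeta=\theta_j$. By (12), line 3 gives $x_2=0$ and $x_1=w$, where $w=\{M^{qr}\theta_j\}$. The expansion of $w$ begins with record $i$.

**Step 4: Choosing and decoding an atom.** Put $\nu=M^{-q-3}$, and let the process diffuse with zero drift for time $\nu^2/2$. This gives $x_1=w'=w+\nu Z_1$ and $x_2=\nu Z_2$, with a fresh $Z\sim\gamma_d$. Except with probability $O(1/M)$, we have $|Z|\le M$. In that case, for $0\le k\le2d$, the number $\{M^kw'\}$ lies in $[\delta,1-\delta]$ and within $M^{-2}$ of $\{M^kw\}$.

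The program $\Pi_2$ is:

4. $x_3\leftarrow Mx_1+\min\big\{(M^{d+1}-M)x_1,\ M^{d+2}\big(x_2/\nu-R(2x_1-1)\big)_+\big\}$; $\ x_1\leftarrow x_3$; $\ \operatorname{Frac}(1)$.
5. For $k=4,\dots,d$: $\ \zeta\leftarrow S(M^{k-1}x_1)$; $\ x_k\leftarrow R(2M^{k-1}x_1-2x_2-1)$.
6. $\zeta\leftarrow S(Mx_1)$; $\ x_3\leftarrow R(Mx_1-x_2)$; $\ x_2\leftarrow x_3$; $\ x_3\leftarrow0$.
7. $\zeta\leftarrow e^{2\pi\mathrm iM^2\bar x_1}\zeta$; $\ x_1\leftarrow R(2x_1-1)$.

Let $z$ be the value of $x_1$ after line 4. If $Z_2\le R(2w'-1)$, then $z=\{Mw'\}$. If $Z_2\ge R(2w'-1)+1/M$, then $z=\{M^{d+1}w'\}$. By (11), these events have conditional probabilities $p_i+O(R/M)$ and $1-p_i+O(R/M)$.

In either case, lines 5–7 output
$$\Gamma\big(z,\{Mz\},\dots,\{M^{d-1}z\}\big).$$
This point is within $O(R/M)$ of $y_i$ in the first case and of $y_i'$ in the second. Thus the output can be coupled with a draw from $\mu$ so that they are within $O(R/M)$, except with probability $O(R/M)$.

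**Step 5: Assembling the sampler.** Define a drift $\beta$ on $[0,T-t_0]$ in five consecutive phases:

* the drift $-y$, which preserves $\gamma_d$;
* the drift of Lemma 5 for $\Pi_1$;
* zero drift for time $\nu^2/2$;
* the drift of Lemma 5 for $\Pi_2$;
* zero drift for time $\sigma^2/2$.

The last four phases take less than one unit of time, and the first fills the rest.

Choose the constant in Lemma 5 large enough to absorb the polynomial Lipschitz constant of $\Pi_2$. Then the simulation errors total $O(1/M)$, except with probability $O(1/M)$. The last phase convolves with $\varphi_\sigma$. So the terminal law is within $O(R/(M\sigma))$ of $\mu*\varphi_\sigma$ in TV.

Let $\phi(y,T-\tau)$ be $(\beta(y,\tau)-y)/2$, clipped at $B$. Until the clipping first acts, (2) has drift $\beta$. In the first phase $\mathbb E\sup|Y|\lesssim T$, so $\sup|Y|\le K^2$ except with probability $O(1/M)$. Lemma 5 and the Brownian maximal inequality give polynomial bounds in the other phases. Hence, if $B\ge K^C$, the clipping acts with probability $O(1/M)$.

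For large $C_0$, the total error is at most $\epsilon/2$. Lemma 2 and (3) replace the gated network by a member of $\mathcal{NN}(W,L,B)$ with error at most $\epsilon$. Finally,
$$\log K=qm\log M\lesssim\ell\Big(1+\frac{N_*}{W^2L}\Big),$$
so the hypothesis on $B$ ensures $B\ge K^C$. ∎

### C.3 Proof of Theorem 2(b)

Let $C_1$ be the constant of Theorem 1(b). If $W^2L^2\ge C_1N_*$, that theorem and (4) give $\mathcal E(W,L,B)\le\epsilon$.

Otherwise $N_*/(W^2L)>1/C_1$, and the hypothesis of Theorem 2(b) gives
$$\log B\ge(C-C_1)\,\ell\,\frac{N_*}{W^2L}\ge\frac{C-C_1}{1+C_1}\,\ell\Big(1+\frac{N_*}{W^2L}\Big).$$
For large $C$, Proposition 3 applies. ∎
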